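# Optimal Budgeted Rejection Along Diffusion Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejecting finished samples with a budget of $K$ draws lowers the KL divergence to a target by at most $\log K$. A diffusion model can also be rejected at each of its $N$ steps. We determine what a budget buys in this setting, over all adaptive procedures that branch, resample or backtrack. The reachable distributions coincide, up to an error independent of the dimension, with those produced by guidance when shifting a step by $r$ standard deviations costs $\kappa(r)$ draws. Here $\kappa(r)$ is the reciprocal of the Gaussian measure of a half-space whose barycenter has norm $r$. We deduce two sharp results. First, $\kappa(U)$ is asymptotically the minimax budget for correcting per-step errors of size $U$ in total variation, so a budget of two can remove about $N/\pi$ nats. Second, a fixed model is corrected with $(A+o(1))\sqrt{N/\log N}$ rejections and no fewer, where $A\le\sqrt{2\,\mathrm{KL}}$ is a control cost. For dissipative drifts, $A$ is the Wasserstein-1 distance to the target.

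## 1 INTRODUCTION

A generative model with distribution $\widehat P$ can be moved towards a target $P$ by discarding some of its samples. Verine et al. (2024) found the best way to do so with $K$ draws per output on average. Their Optimal Budgeted Rejection Sampling (OBRS) accepts with a clipped likelihood ratio. It minimizes every $f$-divergence over the distributions $\widetilde P\le K\widehat P$, which are exactly those that rejection can produce.

This description also limits the method, since it implies
$$\mathrm{KL}(P\Vert\widetilde P)\ge \mathrm{KL}(P\Vert\widehat P)-\log K .$$
In high dimension, the gain is negligible unless $K$ is exponentially large. Verine et al. point out that a diffusion model offers a decision at every iteration, and leave this case open. Many procedures now act inside the trajectory, but to our knowledge the best possible performance of such procedures has not been identified.

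**Question 1.** *Which distributions can be obtained from a diffusion model with budget $K$, if any step may be redrawn at any time?*

**Question 2.** *What is the smallest budget that reaches a given target, and which acceptance rule attains it?*

We answer these questions with the following contributions.

- For any sequential generator, we compute the exact cost of a distribution of trajectories. Branching and backtracking never lower it (Theorem 1).
- For diffusion models, we show that budgeted rejection is equivalent to guidance with an explicit price $\kappa$, uniformly in the dimension (Theorem 2).
- We give a sampler that reproduces the output of any bounded guidance in total variation, at this price plus lower-order terms (Theorem 3).
- We compute the limiting minimax error for every constant budget (Theorem 4). For a fixed model, we compute the limit of the optimal $f$-divergence (Theorem 5).

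**Notation:** $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. The one-dimensional Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. We write $|\cdot|$ for the Euclidean norm, $W_p$ for the Wasserstein distances, and $\mathrm{TV}\in[0,1]$ for total variation. Throughout, $h=1/N$. All proofs are in the appendices.

## 2 BACKGROUND

### 2.1 $f$-divergences

Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, with $f(1)=0$, and let $f'(\infty)=\lim_{x\to\infty}f(x)/x$. If $P$ and $\nu$ have densities $p$ and $q$ with respect to a common measure, then
$$D_f(P\Vert\nu)=\int q\,f(p/q),$$
with the convention $0\cdot f(p/0)=p f'(\infty)$. This covers the KL, Jensen–Shannon and total variation divergences. The map $\nu\mapsto D_f(P\Vert\nu)$ is lower semicontinuous under weak convergence (Ambrosio et al., 2000, Theorem 2.34).

### 2.2 Sequential generators and guidance

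A *sequential generator* is a Markov chain $X_0,\dots,X_N$ on standard Borel spaces, with a fixed starting point and kernels $Q_1,\dots,Q_N$. A *diffusion generator* is the special case
$$X_t=X_{t-1}+h\,b_t(X_{t-1})+\sqrt h\,\xi_t,\qquad X_0=0,\quad \xi_t\sim\gamma, \tag{1}$$
where each $b_t:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz. Other isotropic noise schedules take this form after rescaling the state at each step, and $L$ then refers to the rescaled drift.

A *guidance* is an adapted process
$$Y_t=Y_{t-1}+h\,b_t(Y_{t-1})+\sqrt h\,(u_t+Z_t),\qquad Y_0=0, \tag{2}$$
in some filtration $(\mathcal F_t)$. The shift $u_t$ is $\mathcal F_{t-1}$-measurable, and $Z_t\sim\gamma$ is independent of $\mathcal F_{t-1}$. The *output* of the guidance is the law of $Y_N$. For example, a chain with the correct drift is a guidance of a chain with a learned drift, and $u_t$ is the error of one step in units of the noise.

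### 2.3 Rejection sampling

**Rejection of finished samples:** Discriminator-based rejection is due to Azadi et al. (2019). The clipped acceptance function was used by Grover et al. (2018) and proved optimal by Verine et al. (2024). Block and Polyanskiy (2023) study the minimax number of draws for approximate sampling. Goc and Flamich (2024) show that exact selection from independent draws needs $\operatorname{ess\,sup}dP/d\widehat P$ draws on average, which is the case $N=1$ of Theorem 1.

**Rejection inside the trajectory:** Na et al. (2024) use likelihood ratios to match each transition of a diffusion model to the true one. Chen et al. (2026) apply OBRS token by token. Other methods search over the injected noise (Yeh et al., 2025; Zhang et al., 2025).

The closest analysis of budgets is that of Cao et al. (2026). They expand the gain of best-of-$K$ selection at one step, with a remainder that depends on the dimension, and optimize the resulting allocation across steps. We optimize over all selection procedures and control the whole output distribution.

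**Related ideas:** Threshold rules are classical in sequential search (Weitzman, 1979). The quantity $1/\kappa$ below is the Gaussian zonoid depth (Koshevoy and Mosler, 1997). The power of about $\sqrt N$ interventions on a process of length $N$ is known from tampering attacks (Etesami et al., 2020). Our feedback term adapts the technique of forcing two diffusions to meet at a fixed time (Arnaudon et al., 2006).

## 3 BUDGETED REJECTION ALONG THE TRAJECTORY

A *sampler* grows a tree rooted at the starting point. In one *call*, it selects a node of some depth $t-1<N$, with state $x$, and attaches a fresh child drawn from $Q_t(x,\cdot)$. After $T$ calls it returns a node of depth $N$. All its choices may depend on the past and on private randomness. Its *budget* is $\mathbb E[T]/N$, and its expected number of *rejections* is $\mathbb E[T]-N$.

This class contains OBRS with the same value of $K$, as well as best-of-$K$, particle filters, beam search and tree search with backtracking. As in the one-step problem, the generator and the target are known and only draws are charged. A sampler selects among generated states and cannot edit or re-noise them.

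Let $\mathcal B_K$ be the set of laws of the returned state, over all samplers with budget at most $K$. This set is convex, and Question 1 asks us to describe it.

### 3.1 The cost of a distribution of trajectories

Let $\Pi$ be a law on trajectories, with conditional kernels $\Pi_t$, and define
$$M_t(x_{<t})=\inf\{M:\ \Pi_t(x_{<t},\cdot)\le M\,Q_t(x_{t-1},\cdot)\}.$$
A sampler is *stepwise* if it redraws each step until it accepts one, and never returns to an earlier step.

**Theorem 1 (Stepwise Rejection Is Optimal).** *For any sequential generator, the least expected number of calls of a sampler whose returned trajectory has law $\Pi$ is $\sum_{t=1}^N\mathbb E_\Pi[M_t]$. When this is finite, a stepwise sampler attains it.*

Only the endpoint of the trajectory is prescribed in our problem. It remains to find the cheapest $\Pi$ with a given endpoint law.

### 3.2 The reachable distributions

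Let $H(z)=\varphi(z)/\bar\Phi(z)$, the mean of a standard Gaussian conditioned to exceed $z$. It increases from $0$ to $\infty$. Define the *price* $\kappa:[0,\infty)\to[1,\infty)$ by
$$\kappa\big(H(z)\big)=\frac1{\bar\Phi(z)},\qquad \kappa(0)=1,\qquad\text{and set }\rho=\kappa-1. \tag{3}$$
For $a\ne0$, let $\gamma_a$ be $\gamma$ conditioned on the half-space
$$\mathcal H_a=\{\xi:\langle \xi,a\rangle\ge |a|\,H^{-1}(|a|)\}.$$
Set $\mathcal H_0=\mathbb R^d$ and $\gamma_0=\gamma$. Then $\gamma_a$ has mean $a$, and drawing from it by rejection takes $\kappa(|a|)$ calls on average.

Let $\mathcal G_K$ be the set of outputs of guidances satisfying
$$\frac1N\sum_{t=1}^N\mathbb E\,\kappa(|u_t|)\le K .$$

**Theorem 2 (Rejection Is Equivalent to Guidance).** *Consider any diffusion generator, in any dimension, and any $K\ge1$.*

*(a) Every law in $\mathcal B_K$ is within $W_2$ distance $e^L\sqrt{2\log K}$ of a law in $\mathcal G_K$, and conversely.*

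*(b) There is an absolute constant $C$ such that the following holds for $\delta\in(0,1)$ whenever*
$$N\ge C(1+L)^2\delta^{-6}\log^3(4NK/\delta).$$
*Every law in $\mathcal B_K$ can be coupled with a law in $\mathcal G_{(1+\delta)K}$ so that the two samples are within distance $\delta$ with probability at least $1-\delta$. The same holds with $\mathcal B$ and $\mathcal G$ exchanged.*

We note three consequences.

- For $b=0$, both sets contain laws whose mean has norm $\sqrt N\,\kappa^{-1}(K)$. The error in (a) does not grow with $N$ or $d$, and the error in (b) tends to zero.
- For any 1-Lipschitz reward, the best value of any sampler equals the value of a stochastic control problem, up to $e^L\sqrt{2\log K}$. The same holds for the least $W_2$ distance to any target.
- Best-of-$K$ selection is suboptimal. With two draws per step, it shifts the noise by $1/\sqrt\pi$, whereas a half-space shifts it by $\sqrt{2/\pi}$.

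The half-space test can be run with a discriminator. Suppose the target chain has shifts $u_t(x)$ and its total drift is $L$-Lipschitz. At state $x$, the test $\xi\in\mathcal H_{u_t(x)}$ is a threshold on the ratio of the two transition densities, and the threshold depends only on $|u_t(x)|$. This rule comes within $W_2$ distance $e^L\sqrt{2\log K}$ of the target, where $K$ is the budget it uses (Appendix B.3).

### 3.3 Sampling in total variation

Half-space rejection gives each step the right mean but the wrong shape. Algorithm 1 removes the accumulated error. It simulates a guidance $Y$ from the accepted noises, and adjusts each half-space so that $X$ meets $Y$ at time $N$. Clipped likelihood ratios are used only in the last few steps.

Let $\Psi_a$ be the map that sends $\gamma$ to $\gamma_a$ by acting increasingly along $a$ and fixing the orthogonal component. Let $\Psi_0$ be the identity.

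> **Algorithm 1: Tracking rejection**
>
> **Input:** a guidance with $|u_t|\le U$, and an accuracy $\varepsilon$.
>
> Set $\theta=1/(1+2L)$, $\ n=\lceil 8\theta^{-2}\log(3/\varepsilon)\rceil$, and $\log M=\frac12(U+1)^2+(U+1)\sqrt{2\log(2n/\varepsilon)}$.
>
> For $t=1,\dots,N$:
>
> 1. Let $J_{t-1}=(X_{t-1}-Y_{t-1})/(\sqrt h\,(N-t+1))$. If $|J_{t-1}|>\theta$, *abort*: finish the trajectory without rejections.
> 2. Draw $u_t$ from its conditional law given $(u_s,Z_s)_{s<t}$. Set $a_t=u_t-J_{t-1}-\sqrt h\,(b_t(X_{t-1})-b_t(Y_{t-1}))$.
> 3. If $t\le N-n$, call the generator until its noise $\xi_t$ lies in $\mathcal H_{a_t}$. Set $Z_t=\Psi_{a_t}^{-1}(\xi_t)$.
> 4. If $t>N-n$, call it until a noise $\xi_t$ is accepted, using the acceptance probability $\min\{1,e^{\langle a_t,\xi_t\rangle-|a_t|^2/2}/M\}$. Set $Z_t=\xi_t-a_t$.
> 5. Update $X_t$ by (1) and $Y_t$ by (2).

**Theorem 3 (Total Variation at the Same Price).** *Let $P$ be the output of a guidance with $|u_t|\le U$, and let $G=\sum_t\mathbb E\rho(|u_t|)$. For $N\ge2$ and $\varepsilon\in(0,1)$, the output $\widetilde P$ of Algorithm 1 satisfies $\mathrm{TV}(P,\widetilde P)\le\varepsilon$. Its expected number of rejections is at most*
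$$G+C(1+L)\sqrt{G\log N}+C(1+L)^2\Big(\log N+e^{C\sqrt{\log((2+L)/\varepsilon)}}\Big),$$
*where $C$ depends only on $U$.*

The bound does not involve $d$ and requires no regularity of $u$. For fixed $L$ and polynomially small $\varepsilon$, its last term is $N^{o(1)}$.

## 4 OPTIMAL BUDGETS

We now answer Question 2 in two regimes. In the first, the divergence to be removed is of order $N$. In the second, the model is fixed and the step size tends to zero.

### 4.1 Large errors and constant budgets

Fix $L\ge0$ and define
$$\mathcal E_N(K,U)=\sup\ \inf_{\widetilde P\in\mathcal B_K}\mathrm{TV}(P,\widetilde P).$$
The supremum runs over all dimensions, all generators (1), and all outputs $P$ of guidances with $|u_t|\le U$. For example, this allows $d=N$ and a drift error of size $U$ in every coordinate.

**Theorem 4 (Minimax Error).** *For every $K\ge1$ and $U>0$,*
$$\lim_{N\to\infty}\mathcal E_N(K,U)=\Big(1-\frac{K-1}{\kappa(U)-1}\Big)_+ .$$
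*The limit is attained by the instance $d=1$, $b=0$, $u_t=U$, for which $\mathrm{KL}(P\Vert\widehat P)=NU^2/2$. On this instance:*

*(i) rejection of finished samples has error tending to $1$ if $\log K\le cNU^2/2$ for some fixed $c<1$;*

*(ii) for any samplers with bounded budgets, the total variation between the laws of the returned and guided trajectories tends to $1$.*

Thus $\kappa(U)$ is the threshold budget, and acting inside the trajectory replaces an exponential budget by a constant. By (ii), no constant budget can match the law of the whole trajectory. An optimal sampler obtains the correct endpoint from trajectories that are asymptotically singular to those of the target. Table 1 gives the size of the effect.

| Budget $K$ | Correctable shift $\kappa^{-1}(K)$ | KL removed along the trajectory | KL removed at the end |
|---|---|---|---|
| 2 | 0.80 | $0.32\,N$ | at most $\log 2$ |
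| 5 | 1.40 | $0.98\,N$ | at most $\log 5$ |
| 10 | 1.75 | $1.54\,N$ | at most $\log 10$ |

*Table 1: Leading-order values for the instance of Theorem 4, computed from (3).*

### 4.2 A fixed model and few rejections

Fix $d$ and an $L$-Lipschitz map $b:[0,1]\times\mathbb R^d\to\mathbb R^d$. Take $b_t=b((t-1)h,\cdot)$, and let $\widehat P_N$ be the law of $X_N$ without rejection. For a Brownian motion $W$ in any filtration and a progressively measurable control $v$, let
$$dy^v_s=\big(b(s,y^v_s)+v_s\big)\,ds+dW_s,\qquad y^v_0=0 .$$
Write $\widehat P$ for the law of $y^0_1$. Let $\mathcal C_r$ be the weak closure of the laws of $y_1^v$ with $\mathbb E\int_0^1|v_s|\,ds\le r$, and let
$$A(\nu)=\inf\{r:\nu\in\mathcal C_r\}.$$

**Theorem 5 (Limit of the Optimal Divergence).** *Let $P$ have a Lebesgue density. Assume either that $f'(\infty)<\infty$, or that $\widehat P_N\ge cP$ for some $c>0$ and all large $N$. For $r>0$, let $K_N=1+r/\sqrt{N\log N}$. Then*
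$$\lim_{N\to\infty}\ \inf_{\widetilde P\in\mathcal B_{K_N}}D_f(P\Vert\widetilde P)=\min_{\nu:\ A(\nu)\le r}D_f(P\Vert\nu).$$
*In particular, $r\sqrt{N/\log N}$ expected rejections suffice for vanishing total variation error if and only if $r\ge A(P)$.*

**Proposition 6.** *For every law $\nu$,*
$$e^{-L}W_1(\nu,\widehat P)\le A(\nu)\le\min\Big\{W_1(\nu,\widehat P),\ \sqrt{2\,\mathrm{KL}(\nu\Vert\widehat P)}\Big\}.$$
*If the drift is dissipative, meaning that $\langle b(s,x)-b(s,y),x-y\rangle\le0$, then $A(\nu)=W_1(\nu,\widehat P)$.*

Any target with $0<\mathrm{KL}(P\Vert\widehat P)<\infty$ is therefore reached with
$$(1+o(1))\sqrt{2N\,\mathrm{KL}(P\Vert\widehat P)/\log N}$$
rejections. Gaussian translates show that the constant is sharp. The same budget, spent on finished samples, changes $\widehat P_N$ by at most $1-1/K_N\to0$ in total variation.

### 4.3 Training with rejection

Verine et al. (2024) observed that accounting for rejection flattens the training loss, and called for a theoretical analysis. Theorem 5 gives a precise form of this effect for diffusion models. Charging $\lambda$ per unit of $r$ gives the limiting loss
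$$\mathcal L_\lambda(b)=\inf_\nu\{D_f(P\Vert\nu)+\lambda A(\nu)\}.$$
A control $v$ for the drift $b$ produces the same path as the control $v+(b-b')(s,y_s)$ for the drift $b'$. Hence
$$\mathcal L_\lambda(b')\le \mathcal L_\lambda(b)+\lambda\|b-b'\|_\infty ,$$
whatever $f$, $P$ and $d$ are. The charge for rejections bounds the slope of the loss.

For dissipative drifts, $\mathcal L_\lambda$ is the infimal convolution of $D_f$ and $\lambda W_1$. This hybrid divergence is known to describe GANs with Lipschitz discriminators (Farnia and Tse, 2018; Birrell et al., 2022).

## 5 CONCLUSION AND FUTURE WORKS

For a diffusion model, a rejection budget is a guidance budget with price $\kappa$. This equivalence gives the optimal budget for both large and small errors, and identifies half-space thresholds as the rule that attains it.

Our results count draws and assume exact knowledge of the target. In particular, Algorithm 1 evaluates the drift and the guidance along one auxiliary path, and these evaluations are not charged. We do not know whether Theorem 3 can be matched using only the scalar outputs of a learned discriminator. It would also be useful to determine the price of re-noising moves, which our model excludes.

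---

# Supplementary Materials

## A One Gaussian Step

**Lemma 7.** *The function $\kappa$ is increasing and convex, and $(\log\kappa)'(r)\le1+r$ for $r>0$. As $r\downarrow0$, we have $\rho(r)\sim r/\sqrt{2\log(1/r)}$.*

*Proof.* Let $S$ be a standard Gaussian. Then
$$H'(z)=H(z)(H(z)-z)=1-\operatorname{Var}(S\mid S\ge z)\in(0,1).$$
Differentiating (3) at $r=H(z)$ gives
$$\kappa'(r)=\frac1{\bar\Phi(z)(H(z)-z)}=\frac1{\mathbb E(S-z)_+},\qquad(\log\kappa)'(r)=\frac1{H(z)-z}.$$
The first expression is positive and increasing in $z$. Since $H$ is the Gaussian hazard rate, $H'\le1$ and $H(0)<1$,
$$H(z)-z=\int_0^\infty e^{-\int_0^xH(z+s)\,ds}\,dx\ge\int_0^\infty e^{-rx-x^2/2}\,dx=\frac1{H(r)}\ge\frac1{1+r}.$$
Finally, as $z\to-\infty$ we have $r\sim\varphi(z)$, $\ \rho(r)\sim\varphi(z)/|z|$ and $|z|\sim\sqrt{2\log(1/r)}$. ∎

**Lemma 8.** *(i) Let $\mu\le M\gamma$ be a probability measure with mean $a$. Then $\kappa(|a|)\le M$. There is a coupling of $\xi\sim\mu$ and $Z\sim\gamma$ for which the centered vector $\eta=\xi-a-Z$ satisfies*
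$$|a|^2+\mathbb E|\eta|^2\le2\log M. \tag{4}$$

*(ii) For $\mu=\gamma_a$ and $M=\kappa(|a|)$, the coupling $\xi=\Psi_a(Z)$ satisfies (4). In this case $\eta=g\,e$, where $e$ is a unit vector determined by $a$, and $\mathbb Ee^{\lambda g}\le e^{\lambda^2/2}$ for all real $\lambda$.*

*Proof.* (i) If $a\ne0$, let $e=a/|a|$ and $z=H^{-1}(|a|)$. Then
$$H(z)-z=\mathbb E[\langle\xi,e\rangle-z]\le M\,\mathbb E(S-z)_+=M\bar\Phi(z)(H(z)-z),$$
so $\kappa(|a|)\le M$. Talagrand's inequality (Talagrand, 1996) states that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\Vert\gamma)$, and here $\mathrm{KL}(\mu\Vert\gamma)\le\log M$. Since $\mathbb E|\xi-Z|^2=|a|^2+\mathbb E|\eta|^2$, an optimal coupling gives (4).

(ii) The case $a=0$ is trivial. Otherwise, $\Psi_a$ acts along $e$ by the map $\tau$ with $\bar\Phi(\tau(s))=\bar\Phi(s)\bar\Phi(z)$. This is the monotone, hence optimal, coupling in dimension one, so (4) holds.

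We have $\tau(s)\ge s$ and $\tau'(s)=H(s)/H(\tau(s))\in(0,1]$. Thus $g=\tau(S)-S-|a|$ is a centered 1-Lipschitz function of $S=\langle Z,e\rangle$. The last claim is the Gaussian concentration inequality. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Suppose the sum is finite. At step $t$, accept with probability $M_t^{-1}\,d\Pi_t/dQ_t$. This produces $\Pi$ with the stated expected number of calls.

For the lower bound, take any sampler with $\mathbb ET<\infty$ and trajectory law $\Pi$. Let $T_t$ count its calls at nodes of depth $t-1$. Let $m_t(E)$ be the expected number of these calls for which the path to the selected node lies in $E$. Then $m_t$ is a measure of total mass $\mathbb ET_t$.

Each child is drawn after its parent is selected. Summing over calls, the expected number of depth-$t$ nodes whose path lies in $E'$ is therefore $(m_t\otimes Q_t)(E')$. The returned trajectory passes through a node of depth $t$, so its marginals satisfy
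$$\Pi_{\le t}\le m_t\otimes Q_t,\qquad\text{and hence}\qquad\Pi_{<t}\le m_t .$$

Let $\alpha=d\Pi_{<t}/dm_t$. Test the first inequality on rectangles whose second factor belongs to a countable generating algebra. This gives $\alpha\,\Pi_t\le Q_t$ for $m_t$-almost every path. Hence $\alpha M_t\le1$ almost everywhere on $\{\alpha>0\}$, and
$$\mathbb E_\Pi M_t=\int_{\{\alpha>0\}}\alpha M_t\,dm_t\le\mathbb ET_t .$$
Summing over $t$ completes the proof. ∎

### B.2 Coupling a sampler and a guidance

We construct $X$ and $Y$ in one filtration. They obey the recursions (1) and (2), where $\xi_t$ is now the retained noise and need not be Gaussian. Write
$$a_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}],\qquad\eta_t=\xi_t-a_t-Z_t,\qquad\Delta_t=X_t-Y_t .$$
One process, the *leader*, is given. We choose the means of the other, the *follower*.

*The sampler leads.* Let $X$ have the trajectory law of a sampler with budget at most $K$. The conditional law of $\xi_t$ is at most $M_t\gamma$, and $\sum_t\mathbb EM_t\le NK$ by Theorem 1. Given $\mathcal F_{t-1}$, couple $\xi_t$ with $Z_t$ by Lemma 8(i). Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Then $Z_t$ is independent of $\mathcal F_{t-1}$, so any predictable choice of $u_t$ defines a guidance.

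*The guidance leads.* Set $M_t=\kappa(|u_t|)$. Choose $a_t$ as a function of $(u_{\le t},Z_{<t})$, and let $\xi_t=\Psi_{a_t}(Z_t)$. A stepwise sampler realizes this joint law. It draws $u_t$ privately from its conditional law, obtains $\xi_t$ by half-space rejection, and recovers $Z_t=\Psi_{a_t}^{-1}(\xi_t)$. It makes $\sum_t\mathbb E\kappa(|a_t|)$ calls on average.

In both cases the price of the leader's mean is at most $M_t$, and the $\eta_t$ are martingale differences. Subtracting (2) from (1) gives
$$\Delta_t=\Delta_{t-1}+h\big(b_t(X_{t-1})-b_t(Y_{t-1})\big)+\sqrt h\,(a_t-u_t+\eta_t). \tag{5}$$

For a horizon $N'\in[N,2N]$ and $t<N'$, put $J_t=\Delta_t/(\sqrt h\,(N'-t))$. We say that the follower *tracks* at step $t$ if
$$a_t-u_t=-J_{t-1}-\sqrt h\,\big(b_t(X_{t-1})-b_t(Y_{t-1})\big).$$
By (5) and the Lipschitz bound, tracking implies
$$\Delta_t=\sqrt h\,\big((N'-t)J_{t-1}+\eta_t\big),\qquad|a_t-u_t|\le(1+2L)|J_{t-1}|. \tag{6}$$
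In particular, $J_t=J_{t-1}+\eta_t/(N'-t)$ for $t<N'$.

### B.3 Proof of Theorem 2

Each argument applies to either choice of leader. In both cases $\sum_t\mathbb EM_t\le NK$.

**Part (a).** Take $a_t=u_t$. The follower's price at step $t$ is at most $M_t$, so it satisfies the budget $K$. Since $\eta_t$ is conditionally centered, (4) and (5) give
$$\mathbb E|\Delta_t|^2\le(1+Lh)^2\,\mathbb E|\Delta_{t-1}|^2+2h\,\mathbb E\log M_t .$$
Iterating and applying Jensen's inequality,
$$\mathbb E|\Delta_N|^2\le 2e^{2L}\,\frac1N\sum_t\mathbb E\log M_t\le2e^{2L}\log K .$$

For the discriminator rule of Section 3.2, take $a_t=u_t(X_{t-1})$. The same recursion holds, with the total drift of the target in place of $b_t$ and $\kappa(|a_t|)$ in place of $M_t$.

**Part (b).** Set
$$\ell=\log\frac{4NK}\delta\ge1,\qquad\theta=\frac{\delta}{8(1+2L)\sqrt\ell},\qquad n=\Big\lceil\frac{16\ell}{\delta\theta^2}\Big\rceil,\qquad N'=N+n .$$
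For $C$ large enough, the hypothesis gives $n\le N$. Call step $t$ *regular* if $M_s\le e^\ell$ and $|J_{s-1}|\le\theta$ for all $s\le t$. This event is predictable. The follower tracks at regular steps. From the first irregular step on, it uses mean zero, and we freeze $J$.

At a regular step, the leader's mean has norm at most $\sqrt{2\ell}$ by (4). By (6), the follower's mean differs from it by at most $\delta/(8\sqrt\ell)$. Lemma 7 bounds the follower's price by
$$M_t\exp\Big(\frac{\delta(2+\sqrt{2\ell})}{8\sqrt\ell}\Big)\le M_te^{\delta/2}\le(1+\delta)M_t .$$
At other steps its price is $1$. Its budget is therefore at most $(1+\delta)K$.

At regular steps, (4) also gives $\mathbb E[|\eta_t|^2\mid\mathcal F_{t-1}]\le2\log(2M_t)\le4\ell$. So the frozen process $J$ is a martingale with
$$\mathbb E|J_N|^2\le4\ell\sum_{k\ge n}k^{-2}\le8\ell/n .$$
Doob's inequality gives $\mathbb P(\max_t|J_t|>\theta)\le\delta/2$. Markov's inequality gives $\mathbb P(\max_tM_t>e^\ell)\le\delta/4$. Outside these two events every step is regular, and
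$$|\Delta_N|\le\frac{n\theta}{\sqrt N}\le\frac{136(1+2L)\ell^{3/2}}{\delta^2\sqrt N}\le\delta$$
for $C$ large enough. ∎

### B.4 Proof of Theorem 3

Let $\theta$, $n$ and $M$ be as in Algorithm 1. We first consider an *ideal process*, which tracks the guidance with $N'=N$ and never aborts. It uses $\xi_t=\Psi_{a_t}(Z_t)$ for $t\le N-n$, and $\xi_t=a_t+Z_t$ afterwards. If $n\ge N$, the first phase is empty.

In the second phase $\eta_t=0$. By (6), $J$ is then constant and $\Delta_N=0$. So the ideal endpoint has law exactly $P$.

**Step 1: aborts are rare.** For $t\le N-n$, put $c_t=1/(N-t)$ and
$$s_t=\frac2n+\sum_{j\le t}c_j^2\in\Big[\frac2n,\frac4n\Big].$$
Condition on $\mathcal F_{t-1}$ and write $\eta_t=ge$ as in Lemma 8(ii). Let $x=\langle J_{t-1},e\rangle$, and let $S$ be an independent standard Gaussian. Then
$$\mathbb E\,e^{(x+c_tg)^2/(2s_t)}=\mathbb E\,e^{S(x+c_tg)/\sqrt{s_t}}\le\mathbb E\,e^{Sx/\sqrt{s_t}+c_t^2S^2/(2s_t)}=\sqrt{\frac{s_t}{s_{t-1}}}\;e^{x^2/(2s_{t-1})}.$$
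The component of $J$ orthogonal to $e$ does not change, and $s_t\ge s_{t-1}$. Hence $s_t^{-1/2}\exp(|J_t|^2/(2s_t))$ is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P\big(\max_t|J_t|>\theta\big)\le\sqrt2\,e^{-n\theta^2/8}\le\varepsilon/2 .$$

**Step 2: the second phase.** Before an abort, (6) gives $|a_t|\le U+1$. Let $w(\xi)=e^{\langle a_t,\xi\rangle-|a_t|^2/2}$. Under $\mathcal N(a_t,I)$, the variable $\log w$ is Gaussian with mean $|a_t|^2/2$ and variance $|a_t|^2$. So $w>M$ has probability at most $\varepsilon/(2n)$ under this law, and
$$\int\min(w,M)\,d\gamma\ge1-\frac{\varepsilon}{2n}.$$
Both the accepted law and $\mathcal N(a_t,I)$ dominate $\min(w,M)\gamma$. Their total variation distance is therefore at most $\varepsilon/(2n)$. The acceptance probability is at least $1/(2M)$.

Couple the algorithm with the ideal process until the first abort or disagreement. With Step 1, this gives $\mathrm{TV}(P,\widetilde P)\le\varepsilon$. The second phase uses at most $2nM$ calls on average.

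**Step 3: the cost of the first phase.** In this phase the algorithm equals the ideal process until it aborts, and it rejects nothing afterwards. Let $I_t$ be the predictable indicator that no abort occurs at or before step $t$. All sums below run over the first phase. Define
$$R=\sum_t\mathbb E[I_t\rho(|a_t|)],\qquad V_t=\mathbb E[I_t|\eta_t|^2],\qquad\bar J_t=\sum_{j\le t}I_jc_j\eta_j .$$
The number $R$ is finite, and is the expected number of rejections in this phase. By (4) and $\log\kappa\le\rho$, we have $\sum_tV_t\le2R$. By (6) and the convexity of $\kappa$,
$$R\le G+\kappa'(U+1)(1+2L)\sum_t\mathbb E|\bar J_{t-1}| .$$

Orthogonality of martingale increments gives $\mathbb E|\bar J_{t-1}|^2=\sum_{j<t}V_j/(N-j)^2$. Moreover, $\sum_{t>j}(N-t+1)\le(N-j)^2$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_t\mathbb E|\bar J_{t-1}|\Big)^2\le\sum_t\frac1{N-t+1}\cdot\sum_t(N-t+1)\,\mathbb E|\bar J_{t-1}|^2\le(1+\log N)\,2R .$$
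Thus $R\le G+\beta\sqrt R$, with $\beta=\kappa'(U+1)(1+2L)\sqrt{2(1+\log N)}$. It follows that $R\le G+\beta\sqrt G+\beta^2$. Adding $2nM$ gives the stated bound. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

**Upper bound.** Apply Theorem 3 with $\varepsilon=1/N$. Since $G\le N\rho(U)$, its budget is at most $\kappa(U)+o(1)$, uniformly over all instances. Run this sampler with probability $\min\{1,(K-1)/(\rho(U)+o(1))\}$, and otherwise reject nothing. The mixture has budget at most $K$ and the required error.

**Lower bound.** In the stated instance, $P=\mathcal N(\sqrt N\,U,1)$. Take any sampler with budget at most $K$. Let $u'$ be the guidance given by Theorem 2(a), and let $\bar u=\frac1N\sum_tu'_t$. Since $Y_N-\sqrt N\,\bar u$ is standard Gaussian, $X_N-\sqrt N\,\bar u$ is bounded in $L^2$, uniformly over $N$ and the sampler.

Jensen's inequality gives $\mathbb E\rho(|\bar u|)\le K-1$. For $0<\delta<U/2$, it follows that
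$$\mathbb P\big(X_N\ge\sqrt N(U-\delta)\big)\le\mathbb P(\bar u\ge U-2\delta)+o(1)\le\frac{K-1}{\rho(U-2\delta)}+o(1).$$
The same half-line has $P$-probability tending to $1$. Letting $\delta\downarrow0$ proves the lower bound.

**Claim (i).** Choose $U'\in(0,U)$ with $U'^2>cU^2$. If $\widetilde P\le K\widehat P$, then $\widetilde P([\sqrt N\,U',\infty))\le Ke^{-NU'^2/2}\to0$. Under $P$, this probability tends to $1$.

**Claim (ii).** Fix $z$ and consider the fraction of steps whose retained noise exceeds $z$. By Theorem 1, its mean under a sampler with budget $K$ is at most $K\bar\Phi(z)$. Under the guided law, it converges in probability to $\bar\Phi(z-U)$. By Markov's inequality, the lower limit of the total variation is at least $1-2K\bar\Phi(z)/\bar\Phi(z-U)$. This tends to $1$ as $z\to\infty$. ∎

### C.2 Proof of Theorem 5

Write $\|v\|=\mathbb E\int_0^1|v_s|\,ds$. Constants denoted by $C$ depend only on $b$ and $d$. For controls driven by the same Brownian motion, Gronwall's lemma gives
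$$\sup_s|y^v_s-y^{v'}_s|\le e^L\sup_s\Big|\int_0^s(v-v')\Big|,\qquad\mathbb E\sup_s|y^v_s|\le C(1+\|v\|). \tag{7}$$
The second bound shows that $\mathcal C_r$ is weakly compact. The first, applied to a rescaled control, shows that $\bigcap_{r'>r}\mathcal C_{r'}=\mathcal C_r$. Hence $\mathcal C_r=\{A\le r\}$.

Any guidance can be embedded in continuous time. Add independent Brownian bridges so that $\sqrt h\,Z_t=W_{th}-W_{(t-1)h}$, and set $v=u_t/\sqrt h$ on $((t-1)h,th]$. Then
$$|Y_t-y^v_{th}|\le(1+Lh)\,|Y_{t-1}-y^v_{(t-1)h}|+L\int_{(t-1)h}^{th}\big(h+|y^v_s-y^v_{(t-1)h}|\big)\,ds .$$
The integrals have total expectation at most $h+\sqrt{dh}+h\,\mathbb E\int_0^1(|v_s|+|b(s,y_s^v)|)\,ds$. Together with (7), this gives
$$\mathbb E\max_t|Y_t-y^v_{th}|\le C\sqrt h\,(1+\|v\|). \tag{8}$$
Finally, Lemma 7 gives, for every fixed $\Lambda>0$,
$$\rho(\Lambda/\sqrt N)\sim\Lambda/\sqrt{N\log N}. \tag{9}$$

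**Step 1: lower bound.** Let $\widetilde P_N\in\mathcal B_{K_N}$. By Theorem 2(a), it is within $W_2$ distance $o(1)$ of a law in $\mathcal G_{K_N}$. By Jensen's inequality and (9), the associated control satisfies
$$\|v\|=\sqrt h\sum_t\mathbb E|u_t|\le\sqrt N\,\kappa^{-1}(K_N)\longrightarrow r .$$
By (7) and (8), the sequence $\widetilde P_N$ is tight and all its weak limit points lie in $\mathcal C_r$. Lower semicontinuity of $D_f$ gives the lower bound. It also shows that the minimum over $\mathcal C_r$ is attained.

**Step 2: approximation in total variation.** Fix $\nu\in\mathcal C_r$. We construct samplers with at most $(r+o(1))\sqrt{N/\log N}$ expected rejections whose outputs $\nu_N$ satisfy
$$\mathrm{TV}\big(\nu_N,\ \nu*\mathcal N(0,\sigma_NI)\big)\to0\qquad\text{for some positive }\sigma_N\to0. \tag{10}$$

Fix $\delta\in(0,1)$. By truncation and (7), there is a bounded control $v$ with $\|v\|\le r$ for which the law of $y^v_1$ is at Prokhorov distance less than $\delta$ from $\nu$. Choose $\sigma\in(0,\delta)$ so that the same holds for $y^v_{1-\sigma}$. Put $N_1=\lfloor(1-\sigma)N\rfloor$ and $\sigma_N=1-N_1h$.

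Use the increments of $W$ as the noises of a guidance. Set $u_1=0$ and
$$u_t=h^{-1/2}\int_{(t-2)h}^{(t-1)h}v_s\,ds,\qquad2\le t\le N_1 .$$
Up to time $N_1h$, the integral of the associated piecewise constant control differs from that of $v$ by $O(h)$, uniformly. By (7) and (8), $Y_{N_1}\to y^v_{1-\sigma}$ in $L^1$.

For large $N$, Strassen's coupling characterization of the Prokhorov distance (Strassen, 1965) gives $\zeta\sim\nu$ with $\mathbb P(|\zeta-Y_{N_1}|>\delta)\le\delta$. Generate $\zeta$ at time $N_1$, independently of the future noise. Let $D=\zeta-Y_{N_1}$ if this vector has norm at most $\delta$, and $D=0$ otherwise. For $t>N_1$, set
$$u_t=\sqrt h\,\big(D/\sigma_N-b_t(Y_{t-1})\big).$$
The drift cancels, so
$$Y_N=Y_{N_1}+D+\sqrt h\sum_{t>N_1}Z_t .$$
The law of $Y_N$ is thus within $\delta$ of $\nu*\mathcal N(0,\sigma_NI)$ in total variation.

By (7), (8) and Doob's inequality, $\mathbb E\max_{t>N_1}|b_t(Y_{t-1})|\le C_0$, where $C_0$ depends only on $b$, $d$ and $r$. Therefore
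$$\sqrt h\sum_t\mathbb E|u_t|\le r+\delta+C_0\sigma_N .$$
Set $u_t=0$ from the first $t>N_1$ at which $|b_t(Y_{t-1})|>C_0/\delta$. This changes the output by at most $\delta$ in total variation and does not increase the last sum. We now have $|u_t|\le\Lambda\sqrt h$, with $\Lambda$ independent of $N$. By convexity of $\rho$ and (9),
$$\sum_t\mathbb E\rho(|u_t|)\le\frac{\rho(\Lambda\sqrt h)}{\Lambda\sqrt h}\sum_t\mathbb E|u_t|\le\big(r+(1+C_0)\delta+o(1)\big)\sqrt{\frac N{\log N}} .$$

For large $N$, apply Theorem 3 with $U=1$ and $\varepsilon=\delta$. Its additional terms are $o(\sqrt{N/\log N})$, and the total error is at most $3\delta$. Letting $\delta$ tend to zero slowly enough with $N$ proves (10).

**Step 3: convergence of the divergence.** Adding a multiple of $x-1$ to $f$ does not change $D_f$, so assume that $f(0)=0$. The function $F(w)=wf(1/w)$, with $F(0)=f'(\infty)$, is then convex and nonincreasing. Let $p$ be the density of $P$, and let $q$ be the density of the absolutely continuous part of $\nu$. We have
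$$D_f(P\Vert\nu)=\mathbb E_P\,F(q/p).$$

By Lebesgue's differentiation theorem for measures, the density of $\nu*\mathcal N(0,\sigma I)$ tends to $q$ almost everywhere as $\sigma\to0$. By (10), the density $q_N$ of $\nu_N$ therefore tends to $q$ in $P$-probability.

Under either hypothesis of the theorem, there is $c\ge0$ such that $\widehat P_N\ge cP$ for large $N$ and $F(\alpha c)<\infty$ for all $\alpha\in(0,1]$. Fix $\alpha\in(0,1)$. The mixture $\widetilde P_N=(1-\alpha)\nu_N+\alpha\widehat P_N$ belongs to $\mathcal B_{K_N}$ for large $N$, and
$$D_f(P\Vert\widetilde P_N)\le\mathbb E_P\,F\big((1-\alpha)q_N/p+\alpha c\big).$$
The integrand is at most $F(\alpha c)$. The reverse Fatou lemma and convexity give
$$\limsup_N D_f(P\Vert\widetilde P_N)\le(1-\alpha)D_f(P\Vert\nu)+\alpha F(c).$$
Letting $\alpha\downarrow0$ and minimizing over $\nu$ proves the limit. The last sentence of the theorem is the case $f(x)=|x-1|/2$. ∎

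### C.3 Proof of Proposition 6

**Lower bounds.** By (7), $\mathbb E|y_1^v-y_1^0|\le e^L\|v\|$. If $b$ is dissipative, then $\frac d{ds}|y_s^v-y_s^0|\le|v_s|$ for almost every $s$, and the factor $e^L$ can be dropped. Both bounds pass to the weak closure because $W_1$ is lower semicontinuous.

**Wasserstein upper bound.** Assume that $W_1(\nu,\widehat P)<\infty$. Use no control until time $1-\sigma$. At that time, couple $\zeta\sim\nu$ optimally with $y^0_{1-\sigma}$, and use $v=(\zeta-y^0_{1-\sigma})/\sigma$ from then on. As $\sigma\to0$, we have $\|v\|\to W_1(\nu,\widehat P)$. Moreover, by (7),
$$y_1^v-\zeta=\int_{1-\sigma}^1b(s,y_s^v)\,ds+W_1-W_{1-\sigma}\longrightarrow0\quad\text{in }L^1,$$
where the last two terms are values of the Brownian motion. Hence $A(\nu)\le W_1(\nu,\widehat P)$.

**Entropy upper bound.** We use the following theorem of Föllmer (1985). If a law $\mathbb Q$ has finite relative entropy with respect to Wiener measure $\mathbb W$, there is an adapted $v$ such that $W-\int_0^\cdot v_s\,ds$ is a Brownian motion under $\mathbb Q$, and
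$$\mathbb E_{\mathbb Q}\int_0^1|v_s|^2\,ds=2\,\mathrm{KL}(\mathbb Q\Vert\mathbb W).$$
Assume that $\mathrm{KL}(\nu\Vert\widehat P)<\infty$, and take $d\mathbb Q/d\mathbb W=(d\nu/d\widehat P)(y_1^0)$. Then $\mathrm{KL}(\mathbb Q\Vert\mathbb W)=\mathrm{KL}(\nu\Vert\widehat P)$. Under $\mathbb Q$, the process $y^0$ solves the controlled equation with control $v$ and has endpoint law $\nu$. The Cauchy–Schwarz inequality gives $A(\nu)\le\sqrt{2\,\mathrm{KL}(\nu\Vert\widehat P)}$. ∎
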